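# A Proof of the Saddlepoint Error Bound without the Berry–Esseen Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anade, Gorce, Mary and Perlaza bounded the error of the saddlepoint approximation to the cumulative distribution function (CDF) of a sum of independent and identically distributed (i.i.d.) real random variables. Their argument takes its constants from Shevtsova's Berry–Esseen inequality, whose proof is computer-assisted. This paper proves the bound directly, with a slightly smaller constant, for every exponential tilt with finite positive variance. No Berry–Esseen inequality is used. The error is reduced to a single Fourier integral, and the numerical inequalities involved can be checked by hand.

## 1. Introduction

Consider i.i.d. real random variables $Y_1,\dots,Y_n$, with $n\geqslant 2$, distribution $P_Y$, and cumulant generating function $K_Y$. The quantity of interest is the CDF $F_{X_n}$ of $X_n=Y_1+\dots+Y_n$.

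A real $\theta$ is called *admissible* if $K_Y(\theta)<\infty$ and the tilted distribution
$$\mathrm dP_\theta(y)=e^{\theta y-K_Y(\theta)}\,\mathrm dP_Y(y)$$
has finite positive variance. Denote its mean by $m_\theta$ and its variance by $v_\theta$, and let
$$\beta_\theta\triangleq v_\theta^{-3/2}\,\mathbb E_{P_\theta}|Y-m_\theta|^3\in[1,\infty].$$
Set $\tau=1$ if $\theta>0$ and $\tau=-1$ otherwise. Replacing the tilted sum by a Gaussian random variable, as proposed by Esscher [1], approximates $F_{X_n}(a)$ by
$$\eta_Y(\theta,a,n)\triangleq\mathbb 1_{\{\theta>0\}}-\tau\, e^{nK_Y(\theta)-n\theta m_\theta+n\theta^2v_\theta/2}\,Q\!\left(\tau\,\frac{a-nm_\theta+n\theta v_\theta}{\sqrt{nv_\theta}}\right),\tag{1}$$
where $Q$ is the standard Gaussian tail function. When an admissible $\theta^\star$ solves $nm_\theta=a$, the value $\hat F_{X_n}(a)\triangleq\eta_Y(\theta^\star,a,n)$ is the *saddlepoint approximation*.

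The main result of Anade, Gorce, Mary and Perlaza [2, Theorem 3] is
$$\big|F_{X_n}(a)-\hat F_{X_n}(a)\big|\leqslant e^{nK_Y(\theta^\star)-\theta^\star a}\min\left\{1,\frac{2\xi_Y(\theta^\star)}{\sqrt n}\right\},\tag{2}$$
where $\xi_Y(\theta)\triangleq0.33554\,(\beta_\theta+0.415)$. Theorem 2 of [2] is the corresponding bound for an arbitrary tilt.

The proof in [2] tilts the distribution, integrates by parts, and applies the Berry–Esseen inequality of Shevtsova [3]. A shorter form of this reduction writes the tilted expectation as an average of interval probabilities. It goes back at least to Bahadur and Ranga Rao [4], and takes a few lines in Fan, Grama and Liu [5, proof of Theorem 4].

In both forms, the difficulty lies in [3]. That result rests on Prawitz's smoothing inequality [6], a separate analysis for small Lyapunov fractions, and a computer optimization involving the sample size, the third moment and two cutoff parameters, cf. [3,7]. Expository proofs of the Berry–Esseen theorem, such as those in [8], do not supply the constants in (2).

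### 1.1. Contributions

This work proves (2), and its version for an arbitrary tilt, without any of those three ingredients. The proof is built on two observations.

First, tilting leaves the test function $e^{-\lambda x}\mathbb 1_{\{x>0\}}$. Its only jump is removed by adding or subtracting a second exponential, whose rate $\mu$ is given by an explicit formula. The resulting Fourier transforms are rational and integrable, so no frequency cutoff is needed.

Second, the characteristic functions of the standardized sum and of the Gaussian have a common envelope $G$. Up to a Gaussian moment computation, the error is then controlled, for every $\lambda$, by the single integral
$$\Lambda\triangleq\frac1\pi\int_0^\infty\frac{2\mu}{\mu^2+t^2}\,G(t)\,\mathrm dt.\tag{3}$$
Jensen's inequality bounds this integral by a geometric series.

If [3] is taken for granted, the earlier deduction is shorter than the present one. The simplification concerns the complete argument. Apart from textbook probability and Fourier analysis, the proof below uses only standard properties of modified Bessel functions [9].

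Several components are due to others, and are reproved here:

- The envelope and its cubic estimate are due to Prawitz [10].
- The differential inequality in Appendix C is due to Tyurin [11]; see also Goldstein [12] and, for integrated forms, [7].
- Applying Jensen's inequality to such an envelope is classical for concentration functions [13], where Bessel bounds also appear [14].
- The constant in (15) is a rounding of that of Baillon, Cominetti and Vaisman [15].

The use of a majorant and a minorant follows the band-limited constructions of [6,16]. The contribution is the choice of exponential ones, the reduction to (3), and the estimate of (3).

### 1.2. Applications

In [2, Theorems 5 and 7], the dependence testing and meta converse bounds of channel coding are estimated by applying (2) to sums of information densities. Those estimates therefore no longer depend on a computer-assisted result.

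## 2. Sums of I.I.D. Random Variables

### 2.1. Error of the Normal Approximation for Truncated Exponentials

Throughout, $Z$ is a standard Gaussian random variable. Given $\lambda\geqslant0$, let $h$ be either of the two functions satisfying
$$h(x)=e^{-\lambda x}\ \text{ for } x>0,\qquad h(x)=0\ \text{ for } x<0,\qquad h(0)\in\{0,1\}.$$

**Theorem 1.** *Let $V_1,\dots,V_n$, with $n\geqslant2$, be i.i.d. with mean $0$, variance $1$ and $\beta\triangleq\mathbb E|V_1|^3<\infty$. Let $W=(V_1+\dots+V_n)/\sqrt n$. Then, for all $\lambda\geqslant0$ and $b\in\mathbb R$,*
$$\Delta\triangleq\big|\mathbb E\,h(W-b)-\mathbb E\,h(Z-b)\big|\leqslant\frac{C(\beta)}{\sqrt n},\tag{4}$$
*where $C(\beta)\triangleq0.4747\,(\beta+1)+0.15\,(\beta-1)$.*

*Proof.* See Appendix A. ∎

### 2.2. Error of the Saddlepoint Approximation

Tilting turns Theorem 1 into the following bound.

**Theorem 2.** *For all $a\in\mathbb R$ and all admissible $\theta$,*
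$$\big|F_{X_n}(a)-\eta_Y(\theta,a,n)\big|\leqslant e^{nK_Y(\theta)-\theta a}\min\left\{1,\frac{C(\beta_\theta)}{\sqrt n}\right\}.$$

*Proof.* See Appendix B. ∎

This contains Theorem 2 of [2], because $\beta_\theta\geqslant1$ and
$$2\xi_Y(\theta)=0.4747891\,(\beta_\theta+1)+0.1962909\,(\beta_\theta-1)\geqslant C(\beta_\theta).\tag{5}$$
Admissibility is not an additional restriction, since (1) is undefined without it.

**Theorem 3.** *The bound (2) holds at every $a$ for which the saddlepoint approximation is defined, that is, for which $nm_\theta=a$ has an admissible solution $\theta^\star$.*

*Proof.* Take $\theta=\theta^\star$ in Theorem 2 and use (5). ∎

The assumption $n\geqslant2$ is the standing one in [2]. A remark at the end of Appendix A extends all three theorems to $n=1$.

### 2.3. Example

Let $Y=\pm1$ with $\mathbb P(Y=1)=q>1/2$, let $n$ be even, and let $a=0$. Then $\theta^\star<0$, the tilted distribution is symmetric, and $\beta_{\theta^\star}=1$.

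As $q\to1$, the rate $\lambda$ in Appendix B tends to infinity. Hence the error divided by $e^{nK_Y(\theta^\star)}$ tends to $\binom n{n/2}2^{-n}$, which is asymptotic to $\sqrt{2/(\pi n)}$. The constant $C(1)=0.9494$ therefore cannot be lowered below $\sqrt{2/\pi}=0.797\ldots$ In particular, the factor $2$ in (2) cannot be deleted.

## 3. Discussion and Further Work

The earlier route pays for two endpoints of an interval, although $h$ has a single jump. It therefore needs a Berry–Esseen constant equal to half of the target, which is where the computation in [3] enters. Working with $h$ itself leaves enough room for elementary estimates.

The best constant in (4) is not determined here. At $\beta=1$, it lies between $\sqrt{2/\pi}$ and $0.9494$.

## Appendix A. Proof of Theorem 1

Let
$$\ell=\frac\beta{\sqrt n},\qquad\epsilon=\frac{\beta+1}{\sqrt n}\leqslant2\ell,\qquad\mu=\frac5\epsilon,\qquad k(t)=\frac{2\mu}{\mu^2+t^2},\qquad g(t)=e^{-t^2/2}.$$
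The function $k$ is the Fourier transform of $e^{-\mu|x|}$. Denote by $f$ the characteristic function of $V_1$, and by $\varphi(t)=f(t/\sqrt n)^n$ that of $W$. The envelope in (3) is
$$G(t)\triangleq\exp\left(-\frac n2\Big(1-\big|f(t/\sqrt n)\big|^2\Big)\right).$$

**Lemma A1.** *For $t\geqslant0$, let $A=\ell t^3/5$. Then $|\varphi|\leqslant G$, $g\leqslant G$, and*
$$|\varphi-g|\leqslant G-g+1.2\,Ag,\tag{6}$$
$$|\varphi-g|\leqslant Ag\sum_{j\geqslant1}\frac{(\epsilon t^3/10)^{j-1}}{j!}.\tag{7}$$

**Lemma A2.** *The integral in (3) satisfies $\Lambda\leqslant0.4747\,\epsilon$.*

These lemmas are proved in Appendices C and D.

Note that $\Delta\leqslant1$, whereas $C(\beta)/\sqrt n=0.6247\,\epsilon-0.3/\sqrt n$ exceeds $1$ when $\epsilon\geqslant1.95$. It can thus be assumed that $\epsilon<1.95$, which gives $\mu^2>6.5$. By monotone convergence, it can also be assumed that $\lambda>0$.

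**Case $\lambda\geqslant\mu$.** Here $0\leqslant h(x)\leqslant e^{-\mu|x|}$. Since $|\varphi|$ and $g$ are at most $G$, Fourier inversion places both expectations in (4) in $[0,\Lambda]$. Hence $\Delta\leqslant\Lambda$, and Lemma A2 gives (4).

**Case $0<\lambda<\mu$.** The continuous functions
$$h_+(x)=e^{-\lambda x}\mathbb 1_{\{x\geqslant0\}}+e^{\mu x}\mathbb 1_{\{x<0\}},\qquad h_-(x)=\big(e^{-\lambda x}-e^{-\mu x}\big)\mathbb 1_{\{x\geqslant0\}}$$
satisfy $h_-\leqslant h\leqslant h_+$. For $t>0$, their Fourier transforms obey
$$|\hat h_\pm(t)|=\frac{\mu\pm\lambda}{\sqrt{(\lambda^2+t^2)(\mu^2+t^2)}}\leqslant\omega(t)\triangleq\begin{cases}1/t,&t\leqslant\mu,\\ k(t),&t>\mu.\end{cases}$$
Indeed, by Cauchy–Schwarz the denominator is at least $t(\lambda+\mu)$ and at least $\lambda\mu+t^2$. Moreover, $(\lambda+\mu)/(\lambda\mu+t^2)\leqslant k(t)$ is equivalent to $(\mu-\lambda)(t^2-\mu^2)\geqslant0$.

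The transforms of $h_\pm-h$ have modulus $(\mu^2+t^2)^{-1/2}$. Fourier inversion for $h_\pm$, together with Parseval's identity for $\mathbb E(h_\pm-h)(Z-b)$, yields
$$\Delta\leqslant\frac1\pi\int_0^\infty\left(\omega\,|\varphi-g|+\frac g{\sqrt{\mu^2+t^2}}\right)\mathrm dt.\tag{8}$$

Write $p=t/\mu$ and $x=t^2/2$, so that $\epsilon t^3/10=px$ and $A/t=2\ell x/5$. Then
$$k\leqslant\omega\leqslant\frac1t,\qquad\omega-k=\frac{(1-p)_+^2}{t\,(1+p^2)}\leqslant\frac{(1-p)_+^2}t.$$
Apply (6) to $k|\varphi-g|$ and (7) to $(\omega-k)|\varphi-g|$. The term $1.2\,kAg$ and the term $j=1$ add up to at most $1.2\,Ag/t$, and so
$$\omega\,|\varphi-g|\leqslant k\,(G-g)+\frac{2\ell}5\,g\left(1.2\,x+\sum_{j\geqslant2}(1-p)_+^2\,p^{j-1}\frac{x^j}{j!}\right).\tag{9}$$

The term $kG$ contributes $\Lambda$ to (8). All other terms are Gaussian expectations, since $\frac1\pi\int_0^\infty u\,g\,\mathrm dt=\mathbb E\,u(|Z|)/\sqrt{2\pi}$.

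For $j\geqslant2$, maximizing over $p$ and using Bernoulli's inequality gives
$$(1-p)_+^2\,p^{j-1}\leqslant\frac4{(j+1)^2}\Big(1+\frac2{j-1}\Big)^{-(j-1)}\leqslant\frac4{3(j+1)^2}.$$
Furthermore, $\mathbb E(Z^2/2)^j/j!=\binom{2j}j4^{-j}$ equals $1/2$ for $j=1$ and is at most $3/8$ for $j\geqslant2$. As $\sum_{j\geqslant2}(j+1)^{-2}<2/5$, the last term of (9) contributes at most
$$\frac{2\ell}{5\sqrt{2\pi}}\left(0.6+\frac43\cdot\frac38\cdot\frac25\right)=\frac{0.32\,\ell}{\sqrt{2\pi}}.\tag{10}$$

What remains is $\big((\mu^2+t^2)^{-1/2}-k\big)g$. The inequality of arithmetic and geometric means gives $(\mu^2+t^2)^{-1/2}\leqslant\frac1{2\mu}+\frac k4$. By Jensen's inequality and $\mu^2>6.5$, this part contributes at most
$$\frac1{2\mu\sqrt{2\pi}}\,\mathbb E\left[1-\frac{3\mu^2}{\mu^2+Z^2}\right]\leqslant\frac1{2\mu\sqrt{2\pi}}\left(1-\frac{3\mu^2}{\mu^2+1}\right)\leqslant-\frac{0.16\,\epsilon}{\sqrt{2\pi}}.\tag{11}$$

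Adding $\Lambda$, (10) and (11),
$$\Delta\leqslant\Lambda+\frac{0.16\,(2\ell-\epsilon)}{\sqrt{2\pi}}\leqslant\frac{0.4747\,(\beta+1)+0.064\,(\beta-1)}{\sqrt n}\leqslant\frac{C(\beta)}{\sqrt n}.\qquad∎$$

**Remark (a single summand).** For $n=1$, it suffices to show that $\Delta\leqslant0.93$ when $\beta<1.1$, because $C(1)>0.93$ and $C(1.1)>1$.

Suppose that $\mathbb P(T>c)$, $\mathbb P(T<-c)$ and $\mathbb P(|T'|\leqslant c)$ are all at least $0.07$. The function $u=h(\cdot-b)$ is unimodal. On one of the two tails outside $[-c,c]$, it is therefore at most $\iota=\inf_{[-c,c]}u$. Thus
$$\mathbb Eu(T)-\mathbb Eu(T')\leqslant1-0.07(1-\iota)-0.07\iota=0.93.$$
This applies to $(T,T',c)=(Z,V_1,1.1)$ by Chebyshev's inequality. It also applies to $(V_1,Z,0.1)$, since Cauchy–Schwarz gives
$$0.45<\frac1{2\beta}\leqslant\frac{\mathbb E|V_1|}2=\mathbb E(\pm V_1)_+\leqslant0.1+\mathbb P(\pm V_1>0.1)^{1/2}.$$

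## Appendix B. Proof of Theorem 2

Under the product of the tilted distributions, the variables $V_j=\tau(Y_j-m_\theta)/\sqrt{v_\theta}$ are i.i.d. with mean $0$, variance $1$ and third absolute moment $\beta_\theta$. Choose
$$\lambda=|\theta|\sqrt{nv_\theta},\qquad b=\tau\,\frac{a-nm_\theta}{\sqrt{nv_\theta}},\qquad h(0)=\mathbb 1_{\{\theta\leqslant0\}},$$
so that $\theta(X_n-a)=\lambda(W-b)$.

The original product measure has density $e^{nK_Y(\theta)-\theta X_n}$ with respect to the tilted one. Integrating this density over $\{X_n>a\}$ if $\theta>0$, and over $\{X_n\leqslant a\}$ otherwise, gives
$$F_{X_n}(a)=\mathbb 1_{\{\theta>0\}}-\tau\,e^{nK_Y(\theta)-\theta a}\,\mathbb E_\theta\,h(W-b).$$
Completing the square gives $\mathbb E\,h(Z-b)=e^{\lambda b+\lambda^2/2}Q(b+\lambda)$, so (1) reads
$$\eta_Y(\theta,a,n)=\mathbb 1_{\{\theta>0\}}-\tau\,e^{nK_Y(\theta)-\theta a}\,\mathbb E\,h(Z-b).$$
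The error therefore equals $e^{nK_Y(\theta)-\theta a}\Delta$. The claim follows from $\Delta\leqslant1$ and, when $\beta_\theta<\infty$, from Theorem 1. ∎

## Appendix C. Proof of Lemma A1

**The envelope.** Let $V$ and $V'$ be independent copies of $V_1$. Let $U>0$ have the distribution of $|V-V'|/\sqrt n$ under the probability measure with density $(V-V')^2/2$. Then
$$G(t)=\exp\left(-\mathbb E\,\frac{1-\cos tU}{U^2}\right),\qquad\mathbb EU\leqslant\frac{\mathbb E\big[(V-V')^2(|V|+|V'|)\big]}{2\sqrt n}=\frac{\beta+\mathbb E|V|}{\sqrt n}\leqslant\epsilon.\tag{12}$$
Hence $G=ge^D$, where
$$D(t)=\mathbb E\,\frac{\cos tU-1+t^2U^2/2}{U^2}.$$
This function is nonnegative and nondecreasing on $[0,\infty)$, so $g\leqslant G$. By (14) in Appendix E,
$$D(t)\leqslant\epsilon t^3/10\leqslant A(t).$$

With $r=|f(t/\sqrt n)|^2$, the inequality $r\leqslant e^{r-1}$ gives $|\varphi|\leqslant G$. Using in addition $2r\leqslant e^{2r-1}$ and $n\geqslant2$,
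$$|f(t/\sqrt n)|^{n-1}=r^{1/2}\,r^{(n-2)/2}\leqslant\sqrt{e/2}\;G(t)\leqslant1.2\,G(t).\tag{13}$$

**A differential inequality.** Integration by parts gives
$$it^2\int_V^{V'}w\,e^{it(V+V'-w)}\,\mathrm dw=t\big(Ve^{itV'}-V'e^{itV}\big)-i\big(e^{itV'}-e^{itV}\big).$$
After multiplication by $V'-V$, the right-hand side has expectation $-2\big(tf(t)+f'(t)\big)$. Consequently,
$$|f'(t)+tf(t)|\leqslant\frac{t^2}4\,\mathbb E\big[(V'-V)(V'|V'|-V|V|)\big]=\frac{\beta t^2}2.$$
The ratio $R=\varphi/g$ satisfies $R(0)=1$ and $R'=(\varphi'+t\varphi)/g$. Therefore, by (13),
$$|R'(t)|\leqslant\frac{\ell t^2}2\,\frac{|f(t/\sqrt n)|^{n-1}}{g(t)}\leqslant0.6\,\ell t^2e^{D(t)}=A'(t)\,e^{D(t)}.$$

**Integration.** The bound $D(u)\leqslant\epsilon u^3/10$ gives $|R(t)-1|\leqslant(2\ell/\epsilon)\big(e^{\epsilon t^3/10}-1\big)$, which is (7).

For (6), fix $t$ and write $A=A(t)$ and $D=D(t)$. If $A\geqslant5/3$, then
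$$|R-1|\leqslant e^D+1\leqslant e^D-1+1.2A.$$
If $A<5/3$, use $D(u)\leqslant\min\{A(u),D\}$ for $u\leqslant t$ to obtain
$$|R-1|\leqslant\int_0^Ae^{\min\{w,D\}}\,\mathrm dw=e^D-1+(A-D)e^D.$$
In this case,
$$(A-D)e^D\leqslant A(1-0.6D)e^D\leqslant0.6\,e^{2/3}A\leqslant1.2A.$$
Multiplying by $g$ gives (6) in both cases. ∎

## Appendix D. Proof of Lemma A2

Fix $y>0$ and let $z=y^{-2}$. Denote by $I_j$ the modified Bessel functions of the first kind. The expansion $e^{z\cos\alpha}=\sum_{j\in\mathbb Z}I_{|j|}(z)e^{ij\alpha}$ [9, §10.35] and (15) in Appendix E give
$$\frac1\pi\int_0^\infty k(t)\,e^{-(1-\cos ty)/y^2}\,\mathrm dt=\sum_{j\in\mathbb Z}e^{-z}I_{|j|}(z)\,e^{-\mu y|j|}\leqslant\frac{H(\mu y)}\mu,$$
where
$$H(v)\triangleq0.4692\,v+\frac{0.8\,v}{e^v-1}.$$

By (16), there is $s>0$ such that $H(v)\leqslant H(5)e^{s(v-5)}$ for all $v>0$. Since $\mathbb E[\mu U]\leqslant5$, Jensen's inequality applied to (12) gives
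$$G(t)\leqslant\mathbb E\exp\left(-\frac{1-\cos tU}{U^2}-s(\mu U-5)\right).$$
Integrating against $k/\pi$,
$$\Lambda\leqslant\frac1\mu\,\mathbb E\big[H(\mu U)\,e^{-s(\mu U-5)}\big]\leqslant\frac{H(5)}5\,\epsilon\leqslant0.4747\,\epsilon,$$
because $H(5)=2.3731\ldots$ ∎

## Appendix E. Three Inequalities in One Variable

**The cosine.** For $x\geqslant0$,
$$\cos x-1+x^2/2\leqslant x^3/10.\tag{14}$$
For $x\leqslant2.4$, the left-hand side is at most $x^4/24\leqslant x^3/10$. For $x\geqslant2.4$, the bound $\cos x\leqslant-1+(x-\pi)^2/2$ reduces (14) to the positivity of
$$x^3/10-x^2+\pi x+2-\pi^2/2.$$
This cubic equals $0.22\ldots$ at $2.4$, and $0.027\ldots$ at its only local minimum $x=4.13\ldots$

**The Bessel functions.** For $z>0$ and integers $j\geqslant1$,
$$\sqrt z\,e^{-z}I_0(z)\leqslant0.4692,\qquad\sqrt z\,e^{-z}I_j(z)\leqslant0.4.\tag{15}$$
The second bound follows from $I_j\leqslant I_1$ [9, §10.37] and the integral representation [9, §10.32]
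$$e^{-z}I_1(z)=\frac z\pi\int_0^2\sqrt{u(2-u)}\,e^{-zu}\,\mathrm du\leqslant\frac z\pi\int_0^\infty\sqrt{2u}\,e^{-zu}\,\mathrm du=\frac1{\sqrt{2\pi z}}.$$

For the first, let $B(z)=\sqrt z\,e^{-z}I_0(z)$. Bessel's equation becomes $B''+2B'=-B/(4z^2)$, so $e^{2z}B'$ is decreasing. The power series of $I_0$ and $I_1=I_0'$ give
$$I_0(0.75)=1.14564\ldots,\quad I_1(0.75)=0.40199\ldots,$$
$$I_0(0.8)=1.16651\ldots,\quad I_1(0.8)=0.43286\ldots$$
Since $B'/B=1/(2z)-1+I_1/I_0$, it follows that $B(0.75)<0.4687$, $0<B'(0.75)<0.009$, and $B'(0.8)<0$. The maximum of $B$ thus lies in $(0.75,0.8)$, where $B'<0.009$. It is less than $0.4687+0.05\cdot0.009<0.4692$.

**The function $H$.** Let $s=H'(5)/H(5)=0.188\ldots$ Then, for $v>0$,
$$H(v)\leqslant H(5)\,e^{s(v-5)}.\tag{16}$$
Write $H(v)=0.4692\,v\,(1+\rho e^{-v})/(1-e^{-v})$, with $0<\rho<0.71$. For $v\geqslant3$,
$$(\ln H)''=-\frac1{v^2}+\frac{e^{-v}}{(1-e^{-v})^2}+\frac{\rho e^{-v}}{(1+\rho e^{-v})^2}\leqslant-\frac1{v^2}+2e^{-v}<0.$$
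On $[3,\infty)$, the function $\ln H$ therefore lies below its tangent at $5$, which is (16).

For $v\leqslant3$, the inequalities $s<1/5$ and $e^u\geqslant1+u$ give
$$H(5)\,e^{s(v-5)}\geqslant H(5)\,e^{-2/3}\left(\frac23+\frac v5\right)\geqslant0.81+0.243\,v.$$
The function $H$ is convex, because $v/(e^v-1)$ is. Its values $H(0^+)=0.8$ and $H(3)<1.534$ lie below this line, so (16) holds on $(0,3]$ as well.
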